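\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\xs}{x_{\mathrm{sol}}}
\DeclareMathOperator{\conv}{conv}

\title{Randomized Constraints Consensus Halts:\\
Round Complexity and Sharper Guarantees for\\
Distributed Robust Mixed-Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

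\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the Randomized Constraints Consensus algorithm of
Chamanbaz, Notarstefano, Sasso and Bouffanais, by which processors on a directed,
time-varying network solve an uncertain mixed-integer convex program. Each
processor tests its candidate on fresh samples and retains only a basis. The known
guarantees apply if the algorithm halts, and whether it must halt was left open.
As main result, we prove that the unmodified algorithm halts with probability one
for every distribution of the uncertainty. In fixed dimension, the expected number
of rounds is polynomial in the number of processors, the network delay and the
inverse accuracy. We also determine how the degree grows: with $d$ variables, of
which $d_Z$ are integer, the worst-case exponent of the inverse accuracy is
$2^{\Theta((d_Z+1)d)}$. Three processors suffice for the lower bound. Finally, we
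show that the violation probability of the output is governed by the largest local
accuracy level, whereas the known bound is the sum of these levels.
\end{abstract}

\section{Introduction}

Sampling is a standard way to handle uncertain constraints in estimation and
control. The scenario approach \cite{CC} replaces a robust convex program by a
finite random one, and it was extended to mixed-integer programs in \cite{CLF}.
When the constraints are spread over a network, a finite program can be solved by
the constraints consensus algorithm of \cite{NB}, in which neighbors exchange bases.
The two ideas are combined in \cite{Carlone}. Scenario programs in which each agent
has private samples are studied in \cite{Margellos,Falsone}, with certificates that
improve on adding up local violation levels. A sequential method for sampled
mixed-integer programs is given in \cite{CB}, and its iterations are bounded by
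counting bases. Distributed versions of Clarkson's algorithm \cite{Clarkson} need
only logarithmically many rounds in the gossip and coordinator models
\cite{HSS,AKZ}.

All these methods work on a list of constraints that is fixed in advance.
Chamanbaz, Notarstefano, Sasso and Bouffanais \cite{CNSB} proposed an algorithm that
needs no such list. A node draws new samples whenever its candidate changes, and it
discards everything but a basis. Their main theorem \cite[Theorem 3.3]{CNSB} states
that the local costs converge to a common value and that, on the runs that halt, the
output has violation probability at most $\sum_i\eps_i$ with high confidence. Here
$\eps_i$ is the accuracy level of node $i$. They observed halting in all their
simulations, but pointed out that they had no guarantee of it. They therefore added
a rule that eventually freezes the samples, and estimated that it would take effect
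after about $10^{13}$ verifications in their five-variable example. To our
knowledge, the question for the original algorithm has remained open. Counting
bases does not answer it, since there may be uncountably many. With a single node,
the algorithm is related to the Random-Edge simplex rule, for which a $\log^2$ bound
in the plane \cite{GSTVW} and polylogarithmic lower bounds in higher dimension
\cite{Milatz} have been proved for finitely many linear constraints.

The main contribution of this paper is a strengthening of
\cite[Theorem 3.3]{CNSB} for the same algorithm, in three respects. First, the
algorithm halts almost surely, and in fixed dimension it does so in expected
polynomial time. The bound does not depend on the distribution or on the geometry
of the constraints. Second, the violation level $\sum_i\eps_i$ is replaced by a
multiple of $\max_i\eps_i$. With the usual parameters on a fixed graph with $n$
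nodes, this gains a factor of order $n$. Third, the degree of the polynomial,
$2^{O((d_Z+1)d)}$, is optimal up to the constant in the $O(\cdot)$, for every
proportion of integer variables.

The paper proceeds as follows. Section~\ref{sec:setup} collects the tools and the
assumptions. Section~\ref{sec:alg} recalls the algorithm and states the results.
Section~\ref{sec:num} evaluates the new violation bound. The proofs are in the
appendices.

\section{Preliminaries \& Problem Set-Up}\label{sec:setup}

\subsection{Preliminaries}

Let $S=\Z^{d_Z}\times\R^{d_R}$, $d=d_Z+d_R\ge1$ and $c\in\R^d$. For a finite family
$\A$ of convex subsets of $\R^d$, called constraints, let
\[
J(\A)=\inf\Big\{c^Tx:\ x\in S\cap\bigcap\A\Big\}.
\]
A point attaining this infimum is a \emph{minimizer} of $\A$.

\begin{definition}[Basis]
A basis of $\A$ is an inclusion-minimal nonempty subfamily $\B$ with $J(\B)=J(\A)$.
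\end{definition}

We use two known results.

\begin{theorem}[Mixed-Integer Helly Theorem \cite{AW}]\label{thm:helly}
Let $h=(d_R+1)2^{d_Z}$. If finitely many convex sets have no common point in $S$,
then some subfamily of at most $h$ of them has none.
\end{theorem}

For $d_Z=0$ this is Helly's theorem. Applying it to $\A$ and the set
$\{c^Tx<J(\A)\}$ shows that a basis has at most $h-1$ members when $J(\A)$ is finite.

\begin{theorem}[Khinchine's Flatness Theorem, see \cite{KL}]\label{thm:flat}
There is an integer $\varphi$, depending only on $d$, with the following property.
If $1\le p\le d$ and $K\subset\R^p$ is a nonempty bounded convex set without integer
points, then there is $v\in\Z^p\setminus\{0\}$ such that $\{v^Ty:y\in K\}$ lies in
an interval of length $\varphi-1$.
\end{theorem}

The theorem is usually stated for compact sets. The form above follows by shrinking
the closure of $K$ by a factor $1/2$ about a relative interior point.

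\subsection{Problem Set-Up}

As in \cite{CNSB}, $n$ nodes wish to solve
\begin{equation}\label{eq:P}
\min\ c^Tx\quad\text{subject to}\quad
x\in S,\qquad x\in\bigcap_{i=1}^n\F^i(q)\quad\forall q\in\Q .
\end{equation}
The set $\F^i(q)=\{x\in\R^d:f^i(x,q)\le0\}$, with $f^i$ convex in $x$, is private to
node $i$. The parameter $q$ has an arbitrary distribution $\PP$. The local and
global violation probabilities are
\[
V_i(x)=\PP\{q:x\notin\F^i(q)\},\qquad
V(x)=\PP\Big\{q:x\notin\bigcap_{i=1}^n\F^i(q)\Big\}\le\sum_{i=1}^nV_i(x).
\]

\begin{assumption}[Uniqueness]\label{as:unique}
Every nonempty finite family of sets $\F^i(q)$ has exactly one minimizer.
\end{assumption}

This is the uniqueness property used in the proofs of \cite{CNSB}. We do not need
the further condition made there on the number of constraints meeting at a
minimizer.

In round $t=1,2,\dots$ messages travel along the directed edges of a set
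$\mathcal E(t)$.

\begin{assumption}[Connectivity]\label{as:graph}
There is an integer $D\ge1$ such that for all nodes $i,j$ and all $t$ there are nodes
$i=i_0,i_1,\dots,i_D=j$ with $i_s=i_{s+1}$ or $(i_s,i_{s+1})\in\mathcal E(t+s)$ for
$0\le s<D$.
\end{assumption}

If the union of any $L$ consecutive graphs is strongly connected, one can take
$D=nL$, which gives the stopping rule of \cite{CNSB}. For a fixed graph one can take
the diameter.

\section{Randomized Constraints Consensus}\label{sec:alg}

\subsection{Algorithm Description}

We recall the algorithm of \cite{CNSB}. Node $i$ holds a candidate $x^i(t)$, a basis
$\B^i(t)$ and a counter $k_i$. The primitive $\mathtt{Solve}$ returns the minimizer
and a basis of a family. If there are several bases, it may choose by any fixed
rule. This primitive and the functions $f^i$ are taken to be measurable.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (node $i$, with levels $\eps_i,\delta_i\in(0,1)$)
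\smallskip\hrule\smallskip
\noindent\textbf{Initialization.} Put $k_i=1$ and
$[x^i(1),\B^i(1)]=\mathtt{Solve}(\{\F^i(q_0^i)\})$ for a given $q_0^i\in\Q$.

\smallskip\noindent\textbf{Verification.} If $t=1$ or $x^i(t)\ne x^i(t-1)$, draw
\begin{equation}\label{eq:M}
M^i_{k_i}=\left\lceil
\frac{2.3+1.1\ln k_i+\ln(1/\delta_i)}{\ln(1/(1-\eps_i))}\right\rceil
\end{equation}
independent samples from $\PP$ and increase $k_i$ by one. The first sampled
constraint $\F^i(q)$ that does not contain $x^i(t)$, if any, is the
\emph{certificate} of this round.

\smallskip\noindent\textbf{Optimization.} Send $\B^i(t)$ to the out-neighbors. Obtain
$[x^i(t+1),\B^i(t+1)]$ by applying $\mathtt{Solve}$ to the union of $\B^i(t)$, the
received bases and the certificate. If the candidate has been unchanged for $2D+1$
rounds, halt and return it.
\smallskip\hrule\medskip

\subsection{Finite-Time Convergence and Probabilistic Guarantees}

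Let $T\le\infty$ be the round in which the last node halts. Let $\PP_\infty$ be the
joint law of all samples. It is not restricted to, or conditioned on, the halting
runs. The subscripts $\min$ and $\max$ denote extremes over the nodes, and we put
\[
\kappa=(2d_Z+1)d,\qquad
\Lambda=\frac{nD}{\eps_{\min}}\ln\frac{\e}{\delta_{\min}},\qquad
\lambda=\ln\frac1{1-\eps_{\max}} .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:unique} and~\ref{as:graph}, Algorithm~1 has the following
properties.
\begin{enumerate}
\item The costs $J(\B^i(t))$ are non-decreasing. Once one node halts, all nodes halt
within $D$ more rounds and return the same point $\xs$. Its cost does not exceed the
optimal value of~\eqref{eq:P}.
\item There is a constant $C_d$, depending only on $d$, such that for every integer
$r\ge1$
\[
\PP_\infty\big\{T>C_d\,r^2\Lambda^{5^{\kappa+1}}\big\}\le2^{-r}.
\]
In particular, $T<\infty$ almost surely and
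$\mathbb E\,T=O_d\big(\Lambda^{5^{\kappa+1}}\big)$.
\item For every $\rho\ge1$,
\[
\PP_\infty\big\{V(\xs)\le\rho\lambda\big\}\ge1-4nD\,\delta_{\max}^{\rho}.
\]
\item Statement 3 remains true with $V(\xs)$ replaced by
\[
\PP\big\{q:J(\B_{\mathrm{sol}}\cup\{\F^1(q),\dots,\F^n(q)\})>J(\B_{\mathrm{sol}})\big\},
\]
where $\B_{\mathrm{sol}}$ is the final basis of any node.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

We comment on the statements in turn. Statement 1 is essentially contained in
\cite{NB,CNSB}, and the passage from Statement 3 to Statement 4 is as in \cite{CNSB}.
Statements 2 and 3 are the new ones.

Statement 2 comes from the limited memory of the network. A few stored constraints
can produce only a few different costs. A long run must therefore keep raising its
cost with recent samples. The costs obtainable from disjoint periods of time form
independent, identically distributed sets, and such sets contain only short
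increasing sequences. The proof applies this argument on $\kappa+1$ time scales.

For Statement 3, take $\eps_i=\eps/n$ and $\delta_i=\delta/n$. The guarantee stated in
\cite{CNSB} is then $V(\xs)\le\eps$ with confidence $1-\delta$. With the same
confidence, Statement 3 gives
\begin{equation}\label{eq:gain}
V(\xs)\le\Big(1+\frac{\ln(4D)}{\ln(n/\delta)}\Big)\ln\frac1{1-\eps/n}.
\end{equation}
On a fixed graph, with $D\le n$ and $\delta\le1/4$, this is at most
$2\eps/(n-\eps)$. Equivalently, a prescribed global level can be certified with
verification samples that are smaller by a factor of order $n$.

\begin{remark}[Multiple Certificates and $S$-Optimization]
The proof is unchanged if a verification may return several violated samples, as in
\cite[Remark 3.2]{CNSB}. It also covers any domain $S$ with finite Helly number
$h\ge2$, with $\kappa=h-1$ and a constant depending on $h$. In that case
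Lemma~\ref{lem:code} is replaced by the fact that a basis determines the cost.
\end{remark}

\subsection{Lower Bound on the Number of Rounds}

The degree in Statement 2 is very large. The next result shows that its growth is a
property of the algorithm.

\begin{theorem}\label{thm:lower}
Let $d\ge26$, $0\le d_Z\le d$, $m=\lceil(d_Z+1)d/500\rceil$ and $\delta\in(0,1)$.
There is a periodic network with three nodes and $L=2m+6$ with the following
property. For every sufficiently small $\eps>0$ there are a feasible
instance of~\eqref{eq:P} satisfying Assumption~\ref{as:unique} and initial values
$q_0^i$ such that Algorithm~1, run with $\eps_i=\eps$ and $\delta_i=\delta$, satisfies
\[
\PP_\infty\Big\{T\ge(2^{m+3}\eps)^{-(3/2)^{m-1}}\Big\}\ge\frac12 .
\]
In this instance $\Q$ is finite and every $\F^i(q)$ is a polytope. The bound holds
however $\mathtt{Solve}$ chooses among bases.
\end{theorem}

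The proof is in Appendix~\ref{app:lower}.

Let $\alpha(d_Z,d_R)$ be the infimum of all $\alpha$ such that the worst-case value of
$\mathbb E\,T$ is $O(\eps^{-\alpha})$ for each fixed $n,D,\delta$. The two theorems give
\[
(3/2)^{m-1}\le\alpha(d_Z,d_R)\le5^{\kappa+1}.
\]
Hence $\alpha(d_Z,d_R)=2^{\Theta((d_Z+1)d)}$ as $d\to\infty$, uniformly in $d_Z$. For
continuous programs the exponent is $2^{\Theta(d)}$, and for integer programs it is
$2^{\Theta(d^2)}$.

\begin{remark}[Freezing the Samples]
By Lemma~\ref{lem:code}, a fixed list of $N$ constraints yields only $O_d(N^\kappa)$
different costs. The exponential growth of $\alpha$ with $\kappa$ is therefore caused
by fresh sampling. The freezing rule of \cite{CNSB} is not needed for termination,
but it does protect against this worst case.
\end{remark}

\section{Numerical Evaluation}\label{sec:num}

The table evaluates~\eqref{eq:gain}, rounded up, for the parameters used in
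\cite[Section 4.1]{CNSB}: $\eps=0.1$, $\delta=10^{-9}$ and graph diameter $4$. We
take $D=4$, which corresponds to reliable links. The entries are certified bounds on
$V(\xs)$, and no simulation is involved.

\begin{center}
\begin{tabular}{l|cccc}
\hline
Number of nodes $n$ & $10$ & $50$ & $100$ & $200$\\ \hline
Bound of \cite{CNSB} & $0.1$ & $0.1$ & $0.1$ & $0.1$\\
Bound~\eqref{eq:gain} & $1.13\cdot10^{-2}$ & $2.23\cdot10^{-3}$ &
$1.12\cdot10^{-3}$ & $5.54\cdot10^{-4}$\\ \hline
\end{tabular}
\end{center}

\section{Conclusions}

In this paper, we proved that Randomized Constraints Consensus halts almost surely
without any added stopping rule, that its worst-case exponent in $1/\eps$ is
$2^{\Theta((d_Z+1)d)}$, and that its local violation levels do not add up. The lower
bound concerns this algorithm and uses a time-varying graph. The worst case on fixed
graphs, and the constant in the exponent, remain to be determined.

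\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $J^i(t)=J(\B^i(t))$. By Assumption~\ref{as:unique}, $x^i(t)$ is the only
minimizer of $\B^i(t)$.

\subsection*{Proof of Statement 1}

Consider first the run in which the instruction to halt is ignored. If $j=i$ or
$(i,j)\in\mathcal E(t)$, then $x^j(t+1)$ satisfies $\B^i(t)$. So
$J^j(t+1)\ge J^i(t)$, with equality only if $x^j(t+1)=x^i(t)$. Along the paths of
Assumption~\ref{as:graph} this gives $J^j(t+D)\ge J^i(t)$ for all $i,j$, again with
equality only if the two candidates coincide.

Suppose that $J^i(t)=J^i(t+2D+1)$. For every $j$,
\[
J^i(t)\le J^j(t+D)\le J^j(t+D+1)\le J^i(t+2D+1).
\]
So all candidates equal $x^i(t)$ at times $t+D$ and $t+D+1$. From round $t+D+1$ on,
no verification takes place and all bases have the same minimizer. Thus
\begin{equation}\label{eq:freeze}
J^i(t)=J^i(t+2D+1)\quad\Longrightarrow\quad
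x^j(s)=x^i(t)\ \text{ for all $j$ and all $s\ge t+D$}.
\end{equation}
The first halt occurs when the candidates are already frozen in this way, so halting
has no effect on the candidates. We may therefore analyze the run without halting,
here and in Appendix~\ref{app:lower}. By~\eqref{eq:freeze}, if node $i$ halts in round
$t+2D$, all nodes halt by round $t+3D$ with the same point. This point solves a
relaxation of~\eqref{eq:P}. \qed

\subsection*{Proof of Statement 2}

We need two auxiliary lemmas. The first combines Helly's theorem with the branching
on lattice hyperplanes of Lenstra \cite{Lenstra}. Its only role is to let us work
with $\kappa$ in place of $h-1$.

\begin{lemma}\label{lem:code}
There is an integer $Z$, depending only on $d$, with the following property. Let
$\mathcal H$ be a finite family of convex sets, all of whose nonempty subfamilies have
a minimizer. One can assign to each $\A'\subseteq\mathcal H$ with $|\A'|\le\kappa$ a
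set $\Psi(\A')$ of at most $Z$ real numbers, so that every nonempty
$\A\subseteq\mathcal H$ has a subfamily $\A'$ with $|\A'|\le\kappa$ and
$J(\A)\in\Psi(\A')$.
\end{lemma}

\begin{proof}
Fix a minimizer of each nonempty subfamily, and a closed ball $E$ containing them
all. Let $\Theta$ be the finite set of their costs. A \emph{slice} is a set
$H=H'\times\R^{d_R}$, where $H'$ is the affine hull of a nonempty subset of
$\Z^{d_Z}$. Put
\[
K(H,\A',\theta)=E\cap H\cap\{y:c^Ty<\theta\}\cap\bigcap\A' .
\]
Call this set \emph{thin} if the points of $S$ in its closure can be covered by at
most $\varphi$ slices of smaller dimension than $H$. For each pair $(H,\A')$ take the
largest $\theta\in\Theta$ for which the set is thin, if there is one, and fix a
numbered cover. It is also a cover for all smaller $\theta$.

Let $\A$ have the chosen minimizer $x$ and cost $J$. Let $H$ be a slice containing
$x$, initially $\R^d$. We use the following consequence of Helly's theorem: a convex
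set disjoint from $\bigcap\A$ is disjoint from the intersection of at most $d$ members
of $\A$. This holds because $\bigcap\A\ne\emptyset$.

\emph{Case 1: $K(H,\A,J)$ is empty.} Then $K(H,\A',J)$ is empty for some
$\A'\subseteq\A$ with $|\A'|\le d$. So $J$ is the minimum of $c^Ty$ on
$E\cap H\cap\bigcap\A'$, and it is determined by $(H,\A')$. We stop.

\emph{Case 2: $K(H,\A,J)$ is nonempty.} It contains no point of $S$. So
$\dim H'\ge1$, and its projection on $H'$ contains no point of the affine lattice
$H'\cap\Z^{d_Z}$. By Theorem~\ref{thm:flat} there is a nonconstant affine function $v$
on $H$, integer on $H\cap S$, whose values on $K(H,\A,J)$ lie in an interval
$[a,a+\varphi-1]$. Apply Helly's theorem to the parts of $K(H,\emptyset,J)$ where $v<a$
and where $v>a+\varphi-1$. We obtain $\A'\subseteq\A$ with $|\A'|\le2d$ such that $v$
takes values in the same interval on $K(H,\A',J)$. This set is therefore thin. Its
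closure contains $x$, as one sees by moving from any of its points towards $x$. So
$x$ lies in a slice of the cover fixed for $(H,\A')$. We record $\A'$ and the number
of that slice, and continue with that slice in place of $H$.

Case 2 occurs at most $d_Z$ times. Hence $J$ is determined by a record of at most
$d_Z+1$ subfamilies of $\A$, with at most $2dd_Z+d=\kappa$ members in total, and at
most $d_Z$ numbers in $\{1,\dots,\varphi\}$. Let $\Psi(\A')$ consist of the values
determined by the records that use only members of $\A'$. There are at most
$Z=(d_Z+1)2^{\kappa(d_Z+1)}\varphi^{d_Z}$ of them.
\end{proof}

The second lemma is the classical first-moment bound for increasing subsequences
(see \cite{Hammersley}), written for sets.

\begin{lemma}\label{lem:lis}
Let $b,R$ be positive integers and let $Y_1,\dots,Y_b$ be i.i.d.\ random sets of at
most $R$ real numbers. Let $\ell$ be the largest length of a strictly increasing
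sequence whose terms are taken from sets with strictly increasing indices. Then
$\mathbb E\,\ell\le6\sqrt{bR}$.
\end{lemma}

\begin{proof}
Enlarge each set to exactly $R$ elements by a fixed rule and pick one element of each
uniformly. The picks are i.i.d., so any $r$ given ones are strictly increasing with
probability at most $1/r!$. The expected number of admissible sequences of length $r$
is thus at most $\binom brR^r/r!\le(\e^2bR/r^2)^r$. This is at most $4^{-r}$ for
$r\ge2\e\sqrt{bR}$. Hence $\mathbb E\,\ell\le2\e\sqrt{bR}+1/3\le6\sqrt{bR}$.
\end{proof}

\emph{Step 1: reduction to finite support.}
For fixed $t$, the event $\{T>t\}$ depends on a bounded number of samples. Draw $N$
independent points from $\PP$, and run the algorithm with their empirical
distribution. With probability tending to one as $N\to\infty$, the samples in question
use distinct indices. Given this, they are i.i.d.\ with law $\PP$. So a bound on
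$\PP_\infty\{T>t\}$ that holds for all finitely supported distributions holds for all
distributions. We assume finite support and fix $\Psi$ as in Lemma~\ref{lem:code},
where $\mathcal H$ consists of the initial constraints and all those that can be drawn.

\emph{Step 2: time scales.}
Fix $r$. Let $X$ be an integer to be chosen, and put
\[
p_j=\frac{4^j-1}3,\qquad \tau_j=X^{p_j}\quad(0\le j\le\kappa+1),\qquad
\tau=\tau_{\kappa+1}.
\]
From $p_{j+1}=4p_j+1$ we get by induction
\begin{equation}\label{eq:pj}
j+p_1+\dots+p_j\le2p_j .
\end{equation}
Divide the first $r\tau$ rounds into consecutive \emph{$j$-blocks} of length $\tau_j$.
These partitions are nested. Let $I_j(t)$ be the $j$-block containing round $t$. With
$G=Z(nh)^\kappa$, we require
\begin{equation}\label{eq:X}
X\ge\big(72(\kappa+1)D\big)^2G,\qquad X\ge n\max_iM^i_{r\tau}.
\end{equation}
By~\eqref{eq:M}, $n\max_iM^i_{r\tau}\le4\Lambda(1+\ln r+p_{\kappa+1}\ln X)$. Also
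$D^2n^\kappa\le\Lambda^{\kappa+1}$ and $\kappa\ge1$. So~\eqref{eq:X} holds for
$X=\lceil C\Lambda^{\kappa+1}(1+\ln r)\rceil$, with $C$ depending only on $d$.

We may suppose that in every round each node draws $\lfloor X/n\rfloor$ samples and
uses as many as it needs, possibly none. Each round then supplies at most $X$ sampled
constraints, and the supplies of different rounds are i.i.d. We regard each constraint
in a basis as a copy of a specific draw, or of an initial constraint.

\emph{Step 3: types of jumps.}
Call round $t$ a \emph{jump} if $J^1(t+1)>J^1(t)$. For each jump choose
$\A_t\subseteq\B^1(t+1)$ with $|\A_t|\le\kappa$ and $J^1(t+1)\in\Psi(\A_t)$. Let $a_l$ be
the number of members of $\A_t$ drawn during $I_l(t)$, so that
$a_1\le\dots\le a_{\kappa+1}\le\kappa$. The \emph{type} of the jump is the least
$j\in\{0,\dots,\kappa\}$ with $a_{j+1}\le j$. For type $j$ we have $a_l\ge l$ for
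$1\le l\le j$, and $a_{j+1}=j$. Therefore $\A_t$ consists of
\begin{enumerate}
\item[(a)] $j$ constraints, of which the $l$-th was drawn during $I_l(t)$, and
\item[(b)] at most $\kappa-j$ constraints that were in the bases of the network at the
start of $I_{j+1}(t)$.
\end{enumerate}
For (b) we used that a draw which is in no basis never returns.

\emph{Step 4: counting jumps of one type.}
Fix a $(j+1)$-block and condition on everything drawn before it. The bases then hold
at most $n(h-1)$ known constraints, so there are at most $(nh)^\kappa$ choices in (b).
The block consists of $b=X^{3p_j+1}$ $j$-blocks. For the $s$-th of them, let $Y_s$ be
the union of the sets $\Psi(\A')$, over all rounds $t$ in it and \emph{all} families
$\A'$ of the form (a)--(b), whether or not the algorithm forms them.

Each $Y_s$ is the same function of the samples of its own $j$-block. So
$Y_1,\dots,Y_b$ are i.i.d. By~\eqref{eq:pj},
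\[
|Y_s|\le G\,\tau_j\prod_{l=1}^j(X\tau_l)\le GX^{3p_j}=Gb/X .
\]
Choose one jump of type $j$ from each $j$-block that has one. The costs after these
jumps increase strictly and belong to the corresponding sets $Y_s$. By
Lemma~\ref{lem:lis}, the expected number of such $j$-blocks is at most $6b\sqrt{G/X}$.
So the expected fraction of rounds of the $(j+1)$-block that are jumps of type $j$ is
at most $6\sqrt{G/X}$.

\emph{Step 5: conclusion.}
Given its past, a $(\kappa+1)$-block thus contains at most $6(\kappa+1)\tau\sqrt{G/X}$
jumps in expectation. By~\eqref{eq:X} this is at most $\tau/(12D)$. If the block has no
$2D+1$ consecutive rounds without a jump, it contains at least
$\lfloor\tau/(3D)\rfloor\ge\tau/(6D)$ jumps. By Markov's inequality, this has
conditional probability at most $1/2$. Otherwise node $1$ halts by the end of the
block. Considering the $r$ blocks in turn and using Statement 1, we get
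$\PP_\infty\{T>r\tau+D\}\le2^{-r}$.

Finally, $(\kappa+1)p_{\kappa+1}\le5^{\kappa+1}$ and
$(1+\ln r)^{p_{\kappa+1}}=O_d(r)$. Hence $r\tau+D\le C_dr^2\Lambda^{5^{\kappa+1}}$. \qed

\subsection*{Proof of Statement 3}

As in \cite{CNSB}, we sum error probabilities over the candidates. The difference is
that we treat the $n$ verifications of one candidate as a single test.

Let $t_j$ be the first time at which node $j$ holds $\xs$. It verifies $\xs$ in round
$t_j$. It finds no certificate, since otherwise its cost would rise above $c^T\xs$.
By~\eqref{eq:freeze}, consecutive verifications of a node are at most $2D+1$ rounds
apart. So the counter used in round $t_j$ is at least $\lceil t_j/(2D+1)\rceil$.

For $t\ge1$ put $k(t)=\lceil t/(2D+1)\rceil$ and
\[
M(t)=\big\lceil\big(2.3+1.1\ln k(t)+\ln(1/\delta_{\max})\big)/\lambda\big\rceil .
\]
Let $E_{i,t}$ be the event that $x=x^i(t)$ has $V(x)>\rho\lambda$ and that every node,
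in some round $\ge t$, verifies $x$ with at least $M(t)$ samples and finds no
certificate. If $V(\xs)>\rho\lambda$, then $E_{i,t}$ occurs for $t=t_i=\min_jt_j$.

Fix $i,t$ and condition on the samples used before round $t$, which determine $x$. A
node verifies a given point at most once. We may set aside, for each node, $M(t)$ new
independent samples that it uses first if it verifies $x$. This does not change the
law of the run. The event $E_{i,t}$ requires that $x$ satisfy all these samples.
When $V(x)>\rho\lambda$, the probability of this is
\[
\prod_{j=1}^n(1-V_j(x))^{M(t)}
\le\exp\Big(-M(t)\sum_jV_j(x)\Big)\le\e^{-\rho\lambda M(t)}
\le\e^{-2.3}k(t)^{-1.1}\delta_{\max}^\rho .
\]
Since $\sum_kk^{-1.1}\le11$, the sum over $i$ and $t$ is at most
$11\e^{-2.3}n(2D+1)\delta_{\max}^\rho\le4nD\delta_{\max}^\rho$. By Statement 2, $\xs$
exists almost surely, and the claim follows. \qed

\subsection*{Proof of Statement 4}

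If $\xs\in\bigcap_i\F^i(q)$, adding these constraints to $\B_{\mathrm{sol}}$ leaves the
cost unchanged. So the probability in Statement 4 is at most $V(\xs)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We make the algorithm run a counter with $m$ digits. Randomized counters are a known
source of lower bounds for pivoting rules \cite{FHZ}. Here the range of each digit is
about the $3/2$ power of the range of the next one. This is possible because many
samples are drawn while a digit runs through its range, so that even a very rare
constraint is found in time. Almost all the constraints violated by a candidate belong
to a node that never sees it.

We first define a problem on a finite ordered set, then analyze the run on it, and
finally realize it by polytopes. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend
on $m$ and $\delta$.

\subsection*{A finite problem}

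Let $N=\lfloor2^{-m-2}/\eps\rfloor$ and $N_j=\lceil N^{(3/2)^{m-j}}\rceil$ for
$1\le j\le m$. A \emph{state} is an integer vector $u$ with $0\le u_j\le N_j$. Write
$u_{<j}=(u_1,\dots,u_{j-1})$, and let $\sigma(u)\in\{0,1\}$ be the parity of $\sum_ju_j$.
If $u_j<N_j$, the \emph{move at level $j$} leads to
\[
u^{+j}=(u_1,\dots,u_{j-1},u_j+1,0,\dots,0).
\]
Let $\X$ be the set of \emph{points} $(u,b,w)$, where $u$ is a state and
$b,w\in\{0,1\}$. Order $\X$ lexicographically by $(u,b,|w-\sigma(u)|)$. The constraints
are the following subsets of $\X$.
\begin{itemize}
\item The \emph{digit constraint} $[j,\pi,a]$, for $1\le j\le m$,
$\pi\in\{0,1\}^{j-1}$ and $1\le a\le N_j$. Its \emph{owner} $o$ is the parity of
$a+\sum_l\pi_l$. It excludes $(u,b,w)$ exactly when $u_{<j}\equiv\pi\pmod2$ and
\[
u_j=a-1\qquad\text{or}\qquad(u_j<a-1\text{ and }w\ne o).
\]
We abbreviate $[j,u_{<j}\bmod2,a]$ to $[j,u,a]$.
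\item The \emph{switch} $\langle i\rangle$, for $i\in\{0,1\}$. It excludes exactly the
points with $b=0$ and $w=\sigma(u)=i$.
\item The void constraint $\X$.
\end{itemize}
The minimizer of a family is its least common point, and the cost is the rank of that
point. For a state $u$ put
\[
\CC(u)=\big\{[j,u,a]:\ 1\le j\le m,\ a\in\{u_j-1,u_j\},\ a\ge1\big\}.
\]

\begin{lemma}\label{lem:move}
Let $v=u^{+j}$, $i=\sigma(v)$ and
$\CC(v)\subseteq\A\subseteq\CC(v)\cup\CC(u)\cup\{\langle1-i\rangle,\X\}$.
Then $\A$ has minimizer $(v,0,i)$ and its only basis is $\CC(v)$. The family
$\A\cup\{\langle i\rangle\}$ has minimizer $(v,0,1-i)$ and its only basis is
$\CC(v)\cup\{\langle i\rangle\}$.
\end{lemma}

\begin{proof}
Points with state $v$ satisfy all digit constraints of $\A$. Indeed, those of level
$l\le j$ have $a\le v_l$, and those of level $l>j$ come from $\CC(u)$ and have
$\pi_j\not\equiv v_j$.

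Next, $\CC(v)$ excludes every point $(u',b,w)$ with $u'$ before $v$. Let $l$ be the first
index where the two states differ. If $u'_l=v_l-1$, then $[l,v,v_l]$ excludes the point.
If $u'_l\le v_l-2$, one of $[l,v,v_l-1]$ and $[l,v,v_l]$ has owner different from $w$
and excludes it. This identifies both minimizers and shows that the two stated
subfamilies have the right costs.

It remains to show that each of their members lies in every basis. For
$\langle i\rangle$ this holds because the two minimizers differ. For
$[l,v,a]\in\CC(v)$, take the point with state $(v_{<l},a-1,N_{l+1},\dots,N_m)$, with
$b=1$, and with $w$ the owner of $[l,v,v_l]$. It precedes $(v,0,i)$. It satisfies both
switches, the digit constraints of $\A$ of levels other than $l$, and those of level
$l$ with value below $a$. The only other member of $\A$ that could exclude it, apart
from $[l,v,a]$, is $[l,v,v_l]$ when $v_l=a+1$. It does not, by the choice of $w$. So
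deleting $[l,v,a]$ lowers the cost of either family.
\end{proof}

\subsection*{The run}

\emph{The network.}
There are two \emph{workers}, $0$ and $1$, and a \emph{hub}. The uncertain parameter is
$q=(F,\beta)$, where $\beta$ is a fair bit. Independently, $F$ equals each digit
constraint of level $j$ with probability $\mu_j=2^{-m}/N_j$, and is void with the
remaining probability $2^{-m}$. The constraint of a worker is $F$ if it owns $F$, and is
void otherwise. The constraint of the hub is $\langle\beta\rangle$.

Time is divided into \emph{visits} to the workers $1,0,1,0,\dots$ A visit consists of
one round whose only edge goes from the hub to the worker, $m$ rounds without edges,
one round whose only edge goes back, and one round without edges. The period is
$L=2m+6$. We omit the first round of the first visit. Initially the hub holds
$\langle0\rangle$, worker $0$ holds $\X$, and worker $1$ holds $[m,0,1]$, as if it had
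just moved from the state $0$ to $0^{+m}$. The initial candidates of the hub and of
worker $0$ are $(0,0,1)$ and $(0,0,0)$. Neither violates a constraint of its own node.

\emph{A visit.}
A \emph{miss} occurs if no certificate is found in a worker's first verification after
receiving a message, or in the hub's verification in the last round of a visit. Call
the run \emph{regular} as long as there has been no miss and no digit has reached its
maximum $N_j$. By induction and Lemma~\ref{lem:move}, a visit to worker $i$ in a
regular run proceeds as follows.

The hub holds $\CC(u)\cup\{\langle1-i\rangle\}$ for a state $u$ with $\sigma(u)=1-i$.
Worker $i$ holds $\CC(u^-)$, or $\{\X\}$ if $u^-=0$, where $u$ is one move away from
$u^-$. On receiving the message, the worker adopts the hub's basis and the candidate
$(u,0,i)$.

For any state $u$, the constraints of worker $i$ violated by $(u,0,i)$ are exactly the
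$[j,u,u_j+1]$ with $\sigma(u^{+j})=i$. At the start of the visit they include the one
with $j=m$. If the certificate has level $j$, the new candidate is $(u^{+j},0,i)$, with
basis $\CC(u^{+j})$. After this move, all moves at levels $\ge j$ belong to the other
worker. So the levels of the moves within a visit decrease strictly, and the final
state $v$ is still one move away from the state at the start of the visit. Within $m$
rounds the worker has either passed a verification or moved at level $1$. In both cases
it finds no further certificate until its next visit.

The hub then receives $\CC(v)$ and obtains the candidate $(v,0,i)$ with basis $\CC(v)$.
In the last round it finds the certificate $\langle i\rangle$ and obtains the basis
$\CC(v)\cup\{\langle i\rangle\}$. This completes the induction.

\emph{The run stays regular.}
We show that, for small $\eps$, the first $N_1-1$ visits are regular with probability at
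least $1/2$.

In a verification that can be a miss, the local violation probability is at least
$\mu_m\ge4\eps\ge2\ln(1/(1-\eps))$. By~\eqref{eq:M}, the $k$-th verification of a node is
a miss in a so far regular run with probability at most $\e^{-4.6}k^{-2.2}$. The sum
over $k$ and the three nodes is below $0.1$.

The first digit rises at most once per visit, so it does not reach $N_1$. Suppose that
regularity ends because digit $j\ge2$ reaches $N_j$. Put
$H_j=\lceil N_j^{7/4}/N\rceil$. Let $s$ be the last visit so far with a move at a level
below $j$, or $s=1$ if there is none. Then one of two events has occurred during the
regular part of the run.
\begin{enumerate}
\item[(i)] At least $N_j-1$ certificates of level $j$ are found in the visits
$s,\dots,s+H_j$.
\item[(ii)] The visits $s+1,\dots,s+H_j$ are completed without a move at a level below
$j$.
\end{enumerate}
We bound their probabilities for fixed $s$ and $j$.

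For (i), the counters $k_i$ are polynomial in $N$, so each verification uses at most
$M=O(N\ln N)$ samples. There are at most $m(H_j+1)$ rounds in which a move can occur.
Each yields a certificate of level $j$ with conditional probability at most $M\mu_j$.
So (i) has probability at most
\[
\Big(\frac{\e\,m(H_j+1)M\mu_j}{N_j-1}\Big)^{N_j-1}
=\big(O(N_j^{-1/4}\ln N)\big)^{N_j-1}\le2^{-N}
\]
for large $N$.

For (ii), the digits $u_{<j}$ are constant during these visits. The owner of
$[j-1,u,u_{j-1}+1]$ receives at least $\lfloor H_j/2\rfloor$ of them. In each, given the
past and that a first certificate is found, that certificate is $[j-1,u,u_{j-1}+1]$ with
probability at least $\mu_{j-1}/(m\mu_m)\ge N/(2mN_j^{3/2})$. So (ii) has probability at
most
\[
\exp\Big(-\Big\lfloor\frac{H_j}2\Big\rfloor\frac{N}{2mN_j^{3/2}}\Big)
=\exp\big(-\Omega(N^{1/4})\big).
\]

There are at most $mN_1$ pairs $(s,j)$, a number polynomial in $N$. So the total
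probability of (i) and (ii) tends to zero with $\eps$, which proves the claim.

The hub's candidate changes in the last round of each regular visit.
By~\eqref{eq:freeze}, no node has halted by then. Every visit has at least three
rounds. Hence, with probability at least $1/2$,
\[
T\ge N_1\ge(2^{m+3}\eps)^{-(3/2)^{m-1}} .
\]

\subsection*{Realization by polytopes}

\begin{lemma}\label{lem:embed}
There are $c\in\R^d$ and $\Phi:\X\to\Z^d$, with $c^T\Phi$ strictly increasing, such that
the following holds. If a nonempty family $\A$ of constraints has least common point
$x$, then $\Phi(x)$ is the only minimizer of $\{\conv\Phi(F):F\in\A\}$ over $S$.
\end{lemma}

\begin{proof}
Put $\ell=\lfloor(d-2)/8\rfloor$ and
$p=\min\{\ell,\max\{0,\lfloor(d_Z-1)/2\rfloor\}\}$. Then $4p+4\ell+2\le d$, and
$2p+1\le d_Z$ unless $p=0$. As $d\ge26$, we have $\ell\ge\max\{3,d/13\}$ and
$p+1\ge(d_Z+1)/9$. So $K=(p+1)\ell$ satisfies
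$\lfloor(K-1)/2\rfloor\ge K/4\ge(d_Z+1)d/500$, and hence $2m+1\le K$.

We use two elementary facts.
\begin{itemize}
\item[(F1)] A convex combination $(\bar z,z')$ of points $(z,z^2)$ has $z'\ge\bar z^2$.
Equality holds only if all points with positive weight have $z=\bar z$.
\item[(F2)] For large integer $\Gamma$, the linear function with coefficients
$(\dots,\Gamma^2,\Gamma,1)$ orders a given finite set lexicographically. On a given
finite union of polytopes, its only minimizer is then the lexicographic minimum.
\end{itemize}
There are finitely many families $\A$, so each large parameter below can be chosen for
all of them at once.

\emph{Step 1: one constraint bounds each coordinate.}
Fix $w$ and let $\X_w$ be the set of points with last entry $w$. Identify $(u,b,w)$ with
\[
x=(\hat u_1,u_1,\dots,\hat u_m,u_m,b,0,\dots,0)\in\Z^K,
\]
where $\hat u_j\in\{u_j-1,u_j\}$ is defined by
$u_1+\dots+u_{j-1}+\hat u_j\not\equiv w\pmod2$. The order on $\X_w$ becomes the
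lexicographic order.

On $\X_w$, each constraint is either void or has the form ``$x_l\ge a$ whenever $x_{<l}$
lies in a given set'', for a single $l$. Indeed, when $u_{<j}\equiv\pi$, the constraint
$[j,\pi,a]$ says $\hat u_j\ge a$ if its owner is not $w$. If its owner is $w$, it says
$u_j\ge a$ whenever $\hat u_j=a-1$. A switch requires $b\ge1$ for certain states. In
each case the condition is met if $x_l$ is as large as possible given $x_{<l}$. In
particular, the last point of $\X_w$ satisfies all constraints.

Let $x^*=x^*_w$ be the least point of $\X_w\cap\bigcap\A$. We claim that for each $l$
there is $F\in\A$ such that
\begin{equation}\label{eq:witness}
x\in F\cap\X_w,\quad x_{<l}=x^*_{<l}\quad\Longrightarrow\quad x_l\ge x^*_l .
\end{equation}
Otherwise, every $F\in\A$ contains a point of $\X_w$ with $x_{<l}=x^*_{<l}$ and
$x_l<x_l^*$. Take the largest point of $\X_w$ with these two properties. It satisfies the
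constraints of $\A$ acting on coordinates before $l$ because $x^*$ does, those acting on
$l$ by assumption, and those acting after $l$ by maximality. This contradicts the choice
of $x^*$.

\emph{Step 2: embedding $\X_w$.}
Split $x$ into consecutive segments $x^{(0)},\dots,x^{(p)}\in\Z^\ell$, and put
$\psi(y)=(y_1,y_1^2,\dots,y_\ell,y_\ell^2)$. For $0\le r\le p$ and $F\in\A$ let
\[
Q_{r,F}=\conv\big\{\psi(x^{(r)}):\ x\in F\cap\X_w,\ x^{(s)}=x^{*(s)}\text{ for }s<r\big\},
\qquad Q_r=\bigcap_{F\in\A}Q_{r,F}.
\]
The lexicographic minimum of $Q_r$ is $\psi(x^{*(r)})$. To see this, let a point of $Q_r$
agree with $\psi(x^{*(r)})$ on some initial pairs of coordinates. By (F1), in its
representation for each $F$, all points with positive weight agree with $x^*$ on the
corresponding coordinates. Then~\eqref{eq:witness} shows that its next coordinate is at
least that of $\psi(x^{*(r)})$. In case of equality, (F1) shows the same for the
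coordinate after it.

By (F2), choose an integer vector $g$ such that $\psi(x^{*(r)})$ minimizes $g^Ty$ on
$Q_r$ and $g^T\psi$ orders the occurring segments lexicographically. For a large integer
$\Gamma$ define
\[
z_r(x)=g^T\psi(x^{(r)}),\qquad
\phi(x)=\Big(z_0(x),z_0(x)^2,\dots,z_{p-1}(x),z_{p-1}(x)^2,\
\sum_{r=0}^p\Gamma^{p-r}\psi(x^{(r)})\Big).
\]
The map $\phi:\X_w\to\Z^{2p+2\ell}$ is strictly increasing for the lexicographic order.
Let $P_w$ be the set of points $(z_0,z_0',\dots,z_{p-1},z'_{p-1},y)$ of
$\bigcap_{F\in\A}\conv\phi(F\cap\X_w)$ in which all $z_r$ are integers. We claim that
$\phi(x^*)$ is the lexicographic minimum of $P_w$.

Let a point of $P_w$ agree with $\phi(x^*)$ in its first $2r$ coordinates. By (F1), in its
representation for each $F$, all points with positive weight have the same first $r$
segments as $x^*$. Hence
\[
\tilde y=\Gamma^{r-p}\Big(y-\sum_{s<r}\Gamma^{p-s}\psi(x^{*(s)})\Big)
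\]
lies within distance $C/\Gamma$ of a point $y_F\in Q_{r,F}$, namely the average of
$\psi(x^{(r)})$ in that representation. Here $C$ does not depend on $\Gamma$.

If $r<p$, then $z_r=g^Ty_F$. By compactness, the distance of $\tilde y$ from $Q_r$ tends to
zero uniformly as $\Gamma\to\infty$. So $z_r>z_r(x^*)-1$ for large $\Gamma$, and
integrality gives $z_r\ge z_r(x^*)$. In case of equality, $z'_r\ge z_r(x^*)^2$ by (F1). If
$r=p$, then $\tilde y=y_F$ for all $F$, so $\tilde y\in Q_p$ is lexicographically at least
$\psi(x^{*(p)})$. This proves the claim.

The set $P_w$ is a finite union of polytopes. By (F2) there is $c_w$ such that $c_w^T\phi$
is strictly increasing on $\X_w$ and $\phi(x_w^*)$ is the only minimizer of $c_w^Ty$ on
$P_w$, for every $\A$.

\emph{Step 3: joining $\X_0$ and $\X_1$.}
Put $\omega(x)=W^{\operatorname{rank}(x)}$ for $x\in\X$. For a large integer $W$, the
piecewise linear function $\gamma_w$ through the points $(c_w^T\phi(x),\omega(x))$,
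$x\in\X_w$, is convex and strictly increasing. Following the disjunctive formulation of
Balas \cite{Balas}, set
\[
\Phi(x)=(0,\phi(x),0,\omega(x))\ \text{ on }\X_0,\qquad
\Phi(x)=(1,0,\phi(x),\omega(x))\ \text{ on }\X_1 .
\]
Pad with zeros to dimension $d$, and let $c$ select the coordinate $\omega$. If $p\ge1$,
arrange the coordinates so that the first one and the $2p$ coordinates $z_r$ are among the
integer variables.

Let $(\theta,y_0,y_1,\omega)\in S$ lie in $\conv\Phi(F)$ for all $F\in\A$. Put
$\theta_0=1-\theta$ and $\theta_1=\theta$. Each representation of this point gives total
weight $\theta_w$ to $\X_w$. If $\theta_w>0$, then $y_w/\theta_w\in P_w$: for $p=0$ no
integrality is required, and for $p\ge1$ we have $\theta_w=1$. By Jensen's inequality,
\[
\omega\ge\sum_{w:\theta_w>0}\theta_w\gamma_w\big(c_w^Ty_w/\theta_w\big)
\ge\theta_0\,\omega(x_0^*)+\theta_1\,\omega(x_1^*).
\]
The second inequality is an equality only if $y_w=\theta_w\phi(x_w^*)$ for both $w$. Since
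$\omega(x_0^*)\ne\omega(x_1^*)$, the only minimizer is the image under $\Phi$ of the
smaller of $x_0^*$ and $x_1^*$.
\end{proof}

Replace each constraint $F$ by the polytope $\conv\Phi(F)$. By Lemma~\ref{lem:embed}, the
resulting instance is feasible, satisfies Assumption~\ref{as:unique}, and has the same
bases as the finite problem.

The verifications also agree. Let $x$ be the least common point of $\A$. If $x\in F$, then
$\Phi(x)\in\conv\Phi(F)$. Conversely, if $\Phi(x)\in\conv\Phi(F)$, then $\Phi(x)$ is also the
minimizer for $\A\cup\{F\}$, and so $x\in F$ because $\Phi$ is injective. Algorithm~1
therefore performs exactly the run analyzed above, and Theorem~\ref{thm:lower} follows. \qed

\end{document}
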